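\documentclass[aip,cha,10pt,onecolumn]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ta}{\mathsf{a}}
\newcommand{\tz}{\mathsf{z}}
\newcommand{\tn}{\mathsf{o}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{When can transmission losses be neglected? Effective resistance and a critical dimension for the stability of power grids with voltage dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exact stability criteria for heterogeneous power grids with voltage dynamics typically assume lossless lines.
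This article determines how the loss level up to which the lossless criterion remains sufficient scales with the size and structure of the network.
It treats equilibria of the third-order model whose machine parameters, voltages and nodal coupling strengths obey fixed bounds, whose line angles stay uniformly below $\pi/2$, and which satisfy the lossless criterion with a fixed margin.
Such an equilibrium is linearly stable at loss level $\kappa$ if every node has a sufficiently large effective resistance to ground in an auxiliary network with leakage $\kappa^2$.
Hence a loss level of order $N^{-1/2}$ is tolerated by every network of $N$ machines, and a level independent of $N$ by every network of at most two-dimensional growth.
In the worst case this is sharp.
For networks with volume growth at most $v(r)$, under mild regularity of $v$ and for sufficiently wide fixed bounds, the tolerance stays positive as $N\to\infty$ if $\sum_r r/v(r)$ diverges, and is of exact order $N^{-1/2}$ otherwise.
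The constants in these scaling laws are not evaluated.
\end{abstract}

\maketitle

\begin{quotation}
Power lines have a small resistance, and stability theory usually sets it to zero.
For one given grid, continuity justifies this step if the resistance is small enough.
Continuity does not say whether `small enough' shrinks to nothing as more machines are connected.
This article shows that the answer depends on the dimension of the network.
Consider grids of comparable machines, operated with a fixed safety margin according to the lossless theory.
If they extend over a plane, a small but fixed amount of losses cannot destabilise them, whatever their size.
In any dimension above two there are such grids that are destabilised by arbitrarily weak losses, through the joint action of losses and voltage dynamics.
\end{quotation}

\section{Introduction}

The linear stability of lossless power grids is well understood.
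For the third-order model of synchronous machines~\cite{Machowski2020,Schmietendorf2014}, it is decided by the definiteness of one symmetric matrix, irrespective of inertia, damping and relaxation times~\cite{Sharafutdinov2018}.
A criterion of the same form has recently been established for a wide class of inverters~\cite{Bacic2026}.
Ohmic losses destroy the symmetry behind these results, and with it the general energy function~\cite{Chiang1989}.

Several routes to lossy grids have been explored.
If voltages are fixed, the coupling is a directed Laplacian and strong damping ensures stability, cf.\ Skar~\cite{Skar1980}, Gholami and Sun~\cite{Gholami2020}, and D\"orfler and Bullo~\cite{Doerfler2012}.
Niehues \textit{et al.}~\cite{Niehues2026} include voltage dynamics for grids with one common ratio of resistance to reactance and controllers adapted to it.
Kastendiek \textit{et al.}~\cite{Kastendiek2026} treat general asymmetric Laplacian couplings, with explicit estimates that deteriorate as the algebraic connectivity tends to zero.
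Ishizaki \textit{et al.}~\cite{Ishizaki2026} characterise static bifurcations of lossy grids through the left null vector of the Jacobian, whose entries may differ in sign.

The starting point of this article is the work of B\"ottcher, Witthaut and Rydin Gorj\~ao~\cite{Boettcher2022}, who extend the lossless theory of the third-order model to leading order in the losses, with grids of all scales in view.
Their expansion does not come with a range of validity.
The difficulty is that extended grids have many eigenvalues close to zero, so that estimates based on a spectral gap become void in the limit of large size.

This article shows that the lossless criterion can be transferred to finite losses without any spectral gap.
The relevant quantity is an effective resistance, which has to be \emph{large}.
The results concern \emph{regular} equilibria, which obey fixed bounds on the local parameters and line angles and satisfy the lossless criterion with a fixed margin.
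Neither strong damping nor a uniform ratio of resistance to reactance is required.
Let $\kappa_c(N)$ be the loss level tolerated by all regular equilibria with at most $N$ machines and volume growth at most $v(r)$.
For the growth functions defined below and sufficiently wide fixed bounds, the outcome is the dichotomy
\begin{equation*}
 \inf_N\kappa_c(N)>0\quad\text{if }\sum_{r\ge1}\frac{r}{v(r)}=\infty,
 \qquad\qquad
 \kappa_c(N)\asymp N^{-1/2}\quad\text{if }\sum_{r\ge1}\frac{r}{v(r)}<\infty .
\end{equation*}
For $v(r)=r^d$ the transition occurs at $d=2$.

Some of the tools are classical.
The series above is the volume test for recurrence~\cite{NashWilliams1959,Grigoryan1999}.
The central estimate adapts Moser's logarithmic test function~\cite{Moser1961} to a coupled system that has no maximum principle.
The unstable examples exploit the accumulation of weak non-reciprocity along a chain, familiar from the Hatano--Nelson model~\cite{Hatano1996}.

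Section~\ref{sec:II} defines the model, and Section~\ref{sec:III} its linearisation and the regular equilibria.
Section~\ref{sec:IV} proves the resistance criterion by means of four lemmata.
Section~\ref{sec:V} turns it into criteria in terms of size and dimension.
Section~\ref{sec:VI} constructs the unstable grids that make these criteria tight, and Section~\ref{sec:VII} concludes.

\section{Modelling lossy power grids of arbitrary size}\label{sec:II}

\subsection{Third-order model}

Each of $N\ge2$ machines has a rotor angle $\delta_j$, a frequency $\omega_j$ and a transient voltage $E_j$, which obey~\cite{Machowski2020,Schmietendorf2014}
\begin{equation}\label{eq:model}
\begin{aligned}
 \dot\delta_j&=\omega_j,\\
 M_j\dot\omega_j&=P^m_j-D_j\omega_j-\sum_{l=1}^N E_jE_l\big[B_{jl}\sin(\delta_j-\delta_l)+G_{jl}\cos(\delta_j-\delta_l)\big],\\
 T_j\dot E_j&=E^f_j-E_j+X_j\sum_{l=1}^N E_l\big[B_{jl}\cos(\delta_j-\delta_l)-G_{jl}\sin(\delta_j-\delta_l)\big].
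\end{aligned}
\end{equation}
The positive constants $M_j$, $D_j$, $T_j$ and $X_j$ are the inertia, the damping, the relaxation time, and the difference of static and transient reactance.
The inputs $P_j^m$ and $E_j^f$ are constant.

The matrices $\vec B$ and $\vec G$ are real and symmetric, with $B_{jl}\ge0$ for $j\ne l$.
A pair $j\neq l$ with $B_{jl}>0$ is called a line, and the lines form a connected graph.
No lower bound on the strength of a line and no upper bound on the degree is imposed, so that fully connected Kron-reduced networks are admitted.

\subsection{Loss level and volume growth}

A grid has \emph{loss level at most} $\kappa>0$ if
\begin{equation*}
 |G_{jl}|\le\kappa B_{jl}\quad(j\ne l),\qquad |G_{jj}|\le\kappa .
\end{equation*}
The losses may be distributed arbitrarily within these bounds.

A \emph{growth function} is a function $v$ on $[1,\infty)$ such that $v(1)=1$, $v(r)/r$ is non-decreasing, and $v(2r)\le C_vv(r)$ for some constant $C_v$.
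Examples are $v(r)=r^d$ with $d\ge1$.
A grid has \emph{growth $v$} with constant $L$ if there is a metric $\mathrm{d}$ on its nodes such that, for all $j$ and all $r\ge1$,
\begin{equation}\label{eq:growth}
 \sum_{l\ne j}B_{jl}\,\mathrm{d}(j,l)^2\le L,\qquad \#\{l:\mathrm{d}(j,l)\le r\}\le L\,v(r).
\end{equation}
One may take the graph distance or the geographical distance.
In particular, machines placed in the plane with bounded density, and with couplings of bounded second moment, have growth $r^2$.

\section{Equilibria and their linearisation}\label{sec:III}

\subsection{The eigenvalue problem}

An equilibrium is a solution of~\eqref{eq:model} with constant voltages $E_j^\circ>0$ and angles $\delta_j^\circ+\Omega t$.
It always refers to the system \emph{with} losses.
For every line define
\begin{equation*}
\begin{aligned}
 w_{jl}&=E_j^\circ E_l^\circ B_{jl}\cos(\delta_l^\circ-\delta_j^\circ), &
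 a'_{jl}&=E_j^\circ E_l^\circ G_{jl}\sin(\delta_l^\circ-\delta_j^\circ), &
 a_{jl}&=w_{jl}+a'_{jl},\\
 \beta_{jl}&=E_j^\circ E_l^\circ B_{jl}\sin(\delta_l^\circ-\delta_j^\circ), &
 b'_{jl}&=-E_j^\circ E_l^\circ G_{jl}\cos(\delta_l^\circ-\delta_j^\circ), &
 b_{jl}&=\beta_{jl}+b'_{jl}.
\end{aligned}
\end{equation*}
Here $w$ and $b'$ are symmetric, whereas $\beta$ and $a'$ are antisymmetric.
For every node put $\gamma_j=(E_j^\circ)^2G_{jj}$, $k_j=(E_j^\circ)^2(X_j^{-1}-B_{jj})$ and $\tau_j=(E_j^\circ)^2T_j/X_j$.

From now on $\sum_l$ runs over the neighbours of $j$, $\sum_{j,l}$ over ordered pairs of neighbours, and $\sum_e$ over the lines $e=\{j,l\}$.
The gradient of a nodal quantity is $(\nabla\xi)_{jl}=\xi_j-\xi_l$.
The norms are $\|z\|^2=\sum_j|z_j|^2$ on nodes and $\|F\|^2=\sum_ew_{jl}|F_{jl}|^2$ on lines.
Line indices are dropped where no confusion can arise.

Let $\xi_j$ be the perturbation of the angle, let $E_j=E_j^\circ(1+\rho_j)$, and write $\vec x=(\xi,\rho)$.
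Linearising~\eqref{eq:model} and multiplying the voltage equation by $E_j^\circ/X_j$ yields
\begin{equation}\label{eq:lin}
\begin{aligned}
 -M_j\ddot\xi_j-D_j\dot\xi_j&=(\vec A\vec x)^\xi_j:=\sum_l\big[a_{jl}(\xi_j-\xi_l)-b_{jl}(\rho_j+\rho_l)\big]+2\gamma_j\rho_j,\\
 -\tau_j\dot\rho_j&=(\vec A\vec x)^\rho_j:=k_j\rho_j-\sum_l\big[a_{jl}\rho_l+b_{jl}(\xi_j-\xi_l)\big].
\end{aligned}
\end{equation}
The $3N$ eigenvalues of the Jacobian are the roots of
\begin{equation*}
 \cP(\mu)=\det\big[\vec A+\diag(M_j\mu^2+D_j\mu;\ \tau_j\mu)\big].
\end{equation*}
The global phase shift $(\vec1,\vec0)$ lies in the kernel of $\vec A$, so $\cP(0)=0$.
The equilibrium is \emph{linearly stable} if this root is simple and all other roots have negative real part.

If $\vec A$ has rank $2N-1$ and $(\pi,\sigma)$ spans its left kernel, then its adjugate is $\alpha\,(\vec1,\vec0)(\pi,\sigma)^\top$ with $\alpha\ne0$.
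Thus $\alpha\pi_j$ is the minor obtained by deleting the row and column of $\xi_j$, and (cf.\ Ref.~\cite{Ishizaki2026})
\begin{equation}\label{eq:cofactor}
 \cP'(0)=\alpha\sum_jD_j\pi_j .
\end{equation}

\subsection{The lossless criterion and regular equilibria}

For an antisymmetric field $F$ on the lines and a field $z$ on the nodes, define
\begin{equation}\label{eq:H}
 \cH(F,z)=\|F\|^2-2\Re\sum_{j,l}\beta_{jl}\bar z_jF_{jl}+\sum_jk_j|z_j|^2-\sum_{j,l}w_{jl}\bar z_jz_l .
\end{equation}
If the terms containing $\vec G$ are deleted from $\vec A$, then $\vec x^\dagger\vec A\vec x=\cH(\nabla\xi,\rho)$.
Up to the sign and the scaling of the voltages, this is the form of the reduced Jacobian $\vec\Xi$ of Refs.~\cite{Sharafutdinov2018,Boettcher2022}.
The lossless criterion asks that it be positive except on the phase shift.

Given $L\ge1$, an equilibrium is called \emph{$L$-regular} if
\begin{itemize}\itemsep0em
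\item[(R1)] $M_j,D_j,T_j,X_j,E_j^\circ\in[1/L,L]$ and $\sum_lB_{jl}\le L$ at every node;
\item[(R2)] $\cos(\delta_j^\circ-\delta_l^\circ)\ge1/L$ on every line;
\item[(R3)] $\cH(\nabla\xi,\rho)\ge\big(\|\nabla\xi\|^2+\|\rho\|^2\big)/L$ for all $\xi,\rho\in\mathbb R^N$.
\end{itemize}
Condition (R3) is the lossless criterion with a margin.
The margin is measured against $\|\nabla\xi\|$, so it places no demand on the algebraic connectivity.
For example, a margin is present on every topology once the $k_j$ are large enough, by the elementary inequality
\begin{equation}\label{eq:line}
 2|\beta F(z_j+z_l)|\le\tfrac12w|F|^2+4\frac{\beta^2}{w}\big(|z_j|^2+|z_l|^2\big).
\end{equation}
No such local condition is assumed in what follows.

Up to the end of Section~\ref{sec:IV}, the symbols $c$, $C$ and $O(\cdot)$ involve positive constants that depend on $L$ only.
An $L$-regular equilibrium with loss level at most $\kappa$ satisfies
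\begin{equation}\label{eq:bounds}
 \sum_lw_{jl}\le C,\quad |\beta|\le Cw,\quad |a'|+|b'|\le C\kappa w,\quad|\gamma_j|\le C\kappa,\quad c\le M_j,D_j,\tau_j\le C .
\end{equation}

\section{Stability results at finite losses}\label{sec:IV}

\subsection{The resistance criterion}

Let $\vec\Lambda$ be the graph Laplacian with weights $w_{jl}$, and put
\begin{equation*}
 R_j=\big[(\vec\Lambda+\kappa^2\vec I)^{-1}\big]_{jj},\qquad R=\min_jR_j .
\end{equation*}
This is the effective resistance from node $j$ to ground when the lines have conductances $w_{jl}$ and every node leaks to ground through a conductance $\kappa^2$.

\begin{thm}\label{thm:main}
For every $L$ there is a number $R_*(L)$ such that every $L$-regular equilibrium with loss level at most $\kappa$ and $R\ge R_*(L)$ is linearly stable.
\end{thm}

The resistance enters through Dirichlet's principle,
\begin{equation}\label{eq:cap}
 1/R_i=\min\{\cC(\varphi):\varphi_i=1\},\qquad \cC(\varphi)=\|\nabla\varphi\|^2+\kappa^2\|\varphi\|^2 .
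\end{equation}
The minimiser $\varphi^{(i)}$ is a multiple of the $i$-th column of $(\vec\Lambda+\kappa^2\vec I)^{-1}$ and is strictly positive.
Note that~\eqref{eq:cap} implies $\kappa^2\le1/R$.

The idea is to weight the energy of the machines by the left null vector of $\vec A$.
These weights can vary exponentially across a large grid, and they need not be positive.
A large resistance will force them to be positive and to vary slowly.

\subsection{Approximate gradients}

Weighted gradients are not gradients, so (R3) does not apply to them.
The first lemma extends (R3) to fields that are close to the gradient of a vector-valued function, read in a slowly turning frame.

\begin{lemma}\label{lem:approx}
Let $F$ and $z$ be real.
Suppose that there are vectors $u_j$ and unit vectors $n_j$ in a real Hilbert space, and a number $\eta\ge0$, such that
\begin{itemize}\itemsep0em
\item[(i)] $\|\nabla u\|\le\|F\|+\eta$,
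\item[(ii)] $\sum_j\big(\sum_lw_{jl}\,|\langle n_j,u_j-u_l\rangle-F_{jl}|\big)^2\le\eta^2$,
\item[(iii)] $\sum_ew_{jl}\,|z_jz_l|\,|n_j-n_l|^2\le\eta^2$.
\end{itemize}
Then $\cH(F,z)\ge c\,(\|F\|^2+\|z\|^2)-C\eta^2$.
\end{lemma}

\begin{proof}
Apply (R3) to each coordinate of the pair $(u_j,\,z_jn_j)$ and add the results.
As $2\langle n_j,n_l\rangle=2-|n_j-n_l|^2$, this gives
\begin{equation*}
 \Big(1-\frac1L\Big)\|\nabla u\|^2-2\sum_{j,l}\beta_{jl}z_j\langle n_j,u_j-u_l\rangle+\sum_jk_jz_j^2-\sum_{j,l}w_{jl}z_jz_l+\sum_ew_{jl}z_jz_l|n_j-n_l|^2\ge\frac{\|z\|^2}L .
\end{equation*}
Use (i) in the first term, (ii) and the Cauchy--Schwarz inequality in the second, and (iii) in the last.
One obtains
$\cH(F,z)\ge(\|F\|^2+\|z\|^2)/L-C\eta(\|F\|+\|z\|)-2\eta^2$,
and Young's inequality completes the proof.
\end{proof}

\subsection{The left null vector}

Let $(\pi,\sigma)$ be a left null vector of $\vec A$ with all $\pi_j>0$.
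Define
\begin{equation*}
 t_j=\frac{\sigma_j}{\pi_j},\qquad \chi_j=\sqrt{\pi_j},\qquad q_{jl}=\frac{\chi_l}{\chi_j}-1,\qquad U_j^2=t_j^2+\sum_lw_{jl}q_{jl}^2 .
\end{equation*}
The vector is called \emph{$\varepsilon$-flat} if $U_j\le\varepsilon$ for all $j$.
With the abbreviations $f_{jl}=\pi_j(a_{jl}-t_jb_{jl})$ and $g_{jl}=\pi_j(b_{jl}+t_ja_{jl})$, the equations $(\pi,\sigma)^\top\vec A=0$ read
\begin{equation}\label{eq:null}
 \sum_l(f_{jl}-f_{lj})=0,\qquad
 \pi_j\Big(2\gamma_j+k_jt_j-\sum_lb_{jl}\Big)-\sum_lg_{lj}=0 .
\end{equation}
The next lemma is a Hardy inequality, which will show that flatness improves itself.

\begin{lemma}\label{lem:hardy}
There is $\varepsilon_0(L)\in(0,1]$ such that, if $\kappa\le\varepsilon\le\varepsilon_0$, every $\varepsilon$-flat left null vector satisfies
\begin{equation}\label{eq:hardy}
 \sum_j\varphi_j^2U_j^2\le C\,\cC(\varphi)\qquad\text{for all }\varphi\in\mathbb R^N .
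\end{equation}
In particular, $U_j^2\le C/R$ for all $j$.
\end{lemma}

\begin{proof}
Passing to $|\varphi|$ does not increase $\cC$, so let $\varphi\ge0$.
Multiply the second equation in~\eqref{eq:null} by $t_j$, subtract the first, and divide by $\pi_j$:
\begin{equation}\label{eq:riccati}
 k_jt_j^2+2\gamma_jt_j+\sum_l\Big[\frac{\pi_l}{\pi_j}\big(a_{lj}(1-t_jt_l)-b_{lj}(t_j+t_l)\big)-a_{jl}\Big]=0 .
\end{equation}
Put $z_j=\varphi_jt_j$.
On the line from $j$ to $l$ put
\begin{equation*}
 d=\log(\pi_l/\pi_j),\qquad p=\varphi_je^{d/2},\qquad p'=\varphi_le^{-d/2},\qquad F=p'-p,\qquad S=|F|+|\nabla\varphi| .
\end{equation*}
The numbers $p-\varphi_j=\varphi_jq_{jl}$ and $p'-\varphi_l=\varphi_lq_{lj}$ have opposite signs, so
\begin{equation}\label{eq:S}
 \varphi_j|q_{jl}|+\varphi_l|q_{lj}|=|F+\nabla\varphi|\le S .
\end{equation}
It follows that $p,p',\varphi_j,\varphi_l$ differ from one another by $O(S)$, and that
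\begin{equation}\label{eq:S2}
 \min(\varphi_j,\varphi_l)\,|d|\le S,\qquad(\varphi_j+\varphi_l)\min(1,|d|)\le CS .
\end{equation}

\emph{Upper bound on $\cH(F,z)$.}
Multiply~\eqref{eq:riccati} by $\varphi_j^2$ and sum over $j$.
Since $pp'=\varphi_j\varphi_l$, each line contributes
\begin{equation*}
\begin{aligned}
 &w\big[(1-t_jt_l)F^2-(\nabla\varphi)^2-2z_jz_l\big]-\beta_{jl}F\,(p+p')(t_j+t_l)\\
 &\quad+a'_{jl}\big[(1-t_jt_l)F\,(p+p')-(\varphi_j+\varphi_l)\nabla\varphi\big]-b'_{jl}(t_j+t_l)(p^2+p'^2).
\end{aligned}
\end{equation*}
In the second term, $(p+p')(t_j+t_l)=2(z_j+z_l)+O(\varepsilon S)$.
The third term is $O(\kappa w)\,S(S+\varphi_j+\varphi_l)$.
The fourth is $O(\kappa w)(|z_j|\varphi_j+|z_l|\varphi_l+S^2)$.
Each node contributes $k_jz_j^2+O(\kappa)|z_j|\varphi_j$.
Comparison with~\eqref{eq:H} gives
\begin{equation}\label{eq:upper}
 \cH(F,z)\le\|\nabla\varphi\|^2+C\varepsilon\|S\|^2+C\kappa\|\varphi\|\big(\|S\|+\|z\|\big).
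\end{equation}

\emph{Lower bound on $\cH(F,z)$.}
Use Lemma~\ref{lem:approx} in $\mathbb C\simeq\mathbb R^2$ with $u_j=\varphi_je^{i\log\pi_j}$ and $n_j=ie^{i\log\pi_j}$.
By~\eqref{eq:S2},
\begin{equation*}
 |u_j-u_l|\le|\nabla\varphi|+\min(\varphi_j,\varphi_l)|d|\le|F|+2|\nabla\varphi|,
 \qquad |z_jz_l|\,|n_j-n_l|^2\le C\varepsilon^2S^2 .
\end{equation*}
Moreover $\langle n_j,u_j-u_l\rangle=-\varphi_l\sin d$, and
\begin{equation*}
 |F+\varphi_l\sin d|\le C|\nabla\varphi|+C|q_{jl}|S .
\end{equation*}
For $|d|\le1$ this follows from $F=-2\varphi_l\sinh(d/2)-e^{d/2}\nabla\varphi$ and $\varphi_ld^2\le C|q_{jl}|S$.
For $|d|>1$ it follows from $\varphi_l\le CS$ and $|q_{jl}|\ge c$.
Since $\sum_lw_{jl}q_{jl}^2\le\varepsilon^2$, conditions (i)--(iii) hold with $\eta=C(\|\nabla\varphi\|+\varepsilon\|F\|)$.

Combining Lemma~\ref{lem:approx} with~\eqref{eq:upper}, one finds
\begin{equation*}
 c\,(\|F\|^2+\|z\|^2)\le C\|\nabla\varphi\|^2+C\varepsilon\|F\|^2+C\kappa\|\varphi\|\big(\|F\|+\|\nabla\varphi\|+\|z\|\big).
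\end{equation*}
For small $\varepsilon_0$ this yields $\|F\|^2+\|z\|^2\le C\,\cC(\varphi)$.
By~\eqref{eq:S}, the left-hand side of~\eqref{eq:hardy} is at most $\|S\|^2+\|z\|^2$, which proves~\eqref{eq:hardy}.
The last assertion is the case $\varphi=\varphi^{(j)}$.
\end{proof}

\subsection{The weighted energy}

Fix an $\varepsilon$-flat left null vector, with $\kappa\le\varepsilon\le\varepsilon_0$.
To a complex perturbation $\vec x=(\xi,\rho)$ associate
\begin{equation}\label{eq:weighted}
 F_{jl}=\chi_e\,(\xi_j-\xi_l),\quad z_j=\chi_j\rho_j,\quad
 \cE=\|F\|^2+\|z\|^2,\quad \cN=\sum_j\pi_j\big(|\xi_j|^2+|\rho_j|^2\big),
\end{equation}
where $\chi_e^2=(\pi_j+\pi_l)/2$.
Both $\chi_j/\chi_e$ and $\pi_l/(\chi_e\chi_j)$ are Lipschitz functions of $\chi_l/\chi_j\in[0,\infty)$, so
\begin{equation}\label{eq:ratios}
 \frac{\chi_j}{\chi_e}=1+O(|q_{jl}|),\qquad\frac{\pi_l}{\chi_e\chi_j}=1+O(|q_{jl}|),\qquad\chi_j\le\sqrt2\,\chi_e .
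\end{equation}
These estimates do not require an individual $q_{jl}$ to be small, which matters on weak lines.

\begin{lemma}\label{lem:coercive}
If $\varepsilon$ and $1/R$ are sufficiently small in terms of $L$, then the fields~\eqref{eq:weighted} satisfy $\cH(F,z)\ge c\,\cE$.
\end{lemma}

\begin{proof}
Real and imaginary parts can be treated separately, so let $\vec x$ be real, with $\cE>0$.
The field $F$ will be represented by a wave with phase proportional to $\xi$.
Its amplitude has to be much larger than $F$ and yet vary slowly, and this is what a large resistance permits.

\emph{The amplitude.}
Put $Y_j^2=z_j^2+\sum_lw_{jl}F_{jl}^2$, so that $\|Y\|^2\le2\cE$, and define
\begin{equation*}
 m_j=R^{1/4}\Big(\sum_iY_i^2\,\big(\varphi^{(i)}_j\big)^2\Big)^{1/2}>0,\qquad H_j=m_j/\chi_j .
\end{equation*}
Then $m_j\ge R^{1/4}Y_j$.
The triangle inequality and~\eqref{eq:cap} give $\cC(m)\le R^{1/2}\sum_iY_i^2\,\cC(\varphi^{(i)})\le2R^{-1/2}\cE$.
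On each line let $m_-=\min(m_j,m_l)$ and $\nu=|\nabla m|+m_j|q_{jl}|+m_l|q_{lj}|$.
The inequality $\log y\le y-1$ and Lemma~\ref{lem:hardy} imply, respectively,
\begin{equation}\label{eq:nu}
 m_-\,|\log(H_j/H_l)|\le\nu,\qquad\|\nu\|^2\le C\,\cC(m)\le CR^{-1/2}\cE .
\end{equation}

\emph{The wave.}
Regard the complex functions in $L^2((0,\infty),\mathrm d\lambda/\lambda)$ as a real Hilbert space.
Fix a smooth real function $\psi$ of norm one supported in $[1,2]$.
For $H>0$ and $y\in\mathbb R$ consider the elements
\begin{equation*}
 n(H,y)=\psi(\lambda H)\,e^{i\lambda y},\qquad \Phi(H,y)=\frac{\psi(\lambda H)}{i\lambda H}\,e^{i\lambda y}.
\end{equation*}
They satisfy
\begin{equation*}
 |n|=1,\quad|\Phi|\le1,\quad H\partial_y\Phi=n,\quad|\partial_yn|\le2/H,\quad|H\partial_Hn|+|H\partial_H\Phi|\le C .
\end{equation*}
Take $u_j=m_j\Phi(H_j,\xi_j)$ and $n_j=n(H_j,\xi_j)$.
By~\eqref{eq:nu}, the vectors $m_j\Phi(H_j,\xi_l)$ and $m_l\Phi(H_l,\xi_l)$ differ by $O(\nu)$.
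Hence, for either orientation of a line,
\begin{equation}\label{eq:du}
 u_j-u_l=\chi_j\int_{\xi_l}^{\xi_j}n(H_j,y)\,\mathrm dy+O(\nu).
\end{equation}

\emph{The three conditions of Lemma~\ref{lem:approx}.}
Choosing the orientation with $\chi_j\le\chi_l$ in~\eqref{eq:du} gives $|u_j-u_l|\le|F|+C\nu$, which is (i).
Next, \eqref{eq:du} and~\eqref{eq:ratios} give
\begin{equation*}
 |\langle n_j,u_j-u_l\rangle-F_{jl}|\le C\big(|q_{jl}||F|+F^2/m_j+\nu\big).
\end{equation*}
Multiplied by $w_{jl}$ and summed over $l$, this is at most $C(\varepsilon+R^{-1/4})Y_j+C(\sum_lw_{jl}\nu^2)^{1/2}$, which gives (ii).
Finally, $|n_j-n_l|\le2|\xi_j-\xi_l|/H_j+C|\log(H_j/H_l)|$, so that $m_-|n_j-n_l|\le C(|F|+\nu)$.
Also $|n_j-n_l|\le2$ and $R^{1/2}|z_jz_l|\le m_jm_l\le2m_-^2+|\nabla m|^2$.
Therefore
\begin{equation*}
 |z_jz_l|\,|n_j-n_l|^2\le CR^{-1/2}(F^2+\nu^2),
\end{equation*}
which gives (iii).
By~\eqref{eq:nu}, all three conditions hold with $\eta=C(\varepsilon+R^{-1/4})\sqrt\cE$, and Lemma~\ref{lem:approx} yields the claim.
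\end{proof}

The weighted energy is now compared with the full lossy matrix through the form
\begin{equation*}
 \cQ(\vec x)=\sum_j\pi_j\Big[\bar\xi_j\,(\vec A\vec x)^\xi_j+\big(t_j\bar\xi_j+\bar\rho_j\big)(\vec A\vec x)^\rho_j\Big].
\end{equation*}

\begin{lemma}\label{lem:form}
If $\varepsilon$ and $1/R$ are sufficiently small in terms of $L$, then
\begin{equation*}
 \Re\cQ\ge c\,\cE,\qquad|\Im\cQ|\le C\varepsilon\sqrt{\cE\cN}.
\end{equation*}
\end{lemma}

\begin{proof}
Inserting~\eqref{eq:lin} and the second equation in~\eqref{eq:null} gives the identity
\begin{equation}\label{eq:Q}
 \cQ=\sum_{j,l}f_{jl}\bar\xi_j(\xi_j-\xi_l)+\sum_{j,l}\Big[g_{lj}\rho_j(\bar\xi_j-\bar\xi_l)-\pi_jb_{jl}\bar\rho_j(\xi_j-\xi_l)-\pi_ja_{jl}\bar\rho_j\rho_l\Big]+\sum_jk_j|z_j|^2 .
\end{equation}
By the first equation in~\eqref{eq:null}, the first sum equals
\begin{equation*}
 \sum_e\tfrac12(f_{jl}+f_{lj})|\xi_j-\xi_l|^2-i\mathcal J,\qquad\mathcal J=\sum_e(f_{jl}-f_{lj})\,\Im(\bar\xi_j\xi_l).
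\end{equation*}
Since $f_{jl}=\pi_jw_{jl}(1+O(\varepsilon))$, its real part is $(1+O(\varepsilon))\|F\|^2$.

Furthermore $g_{lj}=\pi_l(-\beta_{jl}+O(\varepsilon w))$.
By~\eqref{eq:ratios}, the three terms in the bracket of~\eqref{eq:Q} equal $-\beta_{jl}z_j\bar F_{jl}$, $-\beta_{jl}\bar z_jF_{jl}$ and $-w_{jl}\bar z_jz_l$, up to a total error
\begin{equation*}
 Cw\,(\varepsilon+|q_{jl}|)|z_j||F_{jl}|+Cw\,(\varepsilon+|q_{lj}|)|z_l||z_j| .
\end{equation*}
By flatness and the Cauchy--Schwarz inequality these errors sum to $O(\varepsilon\cE)$.
Thus $\cQ=\cH(F,z)-i\mathcal J+O(\varepsilon\cE)$, and the first claim follows from Lemma~\ref{lem:coercive}.

To bound $\mathcal J$, orient each line so that $\pi_j\ge\pi_l$.
Then $|f_{jl}-f_{lj}|\le Cw\pi_j(\varepsilon+|q_{jl}|)$ and $\pi_j|\Im(\bar\xi_j\xi_l)|\le\sqrt2\,\chi_j|\xi_j||F_{jl}|$.
Hence $|\mathcal J|\le C\varepsilon\sqrt{\cE\cN}$.
Lastly, flatness implies $\sum_lw_{jl}\pi_l\le C\pi_j$, so that $\cE\le C\cN$ and $\varepsilon\cE\le C\varepsilon\sqrt{\cE\cN}$.
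\end{proof}

\subsection{Proof of the resistance criterion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $s\in[0,1]$ let $\vec A_s$ be obtained from $\vec A$ by multiplying $a'$, $b'$ and $\gamma$ by $s$, and let $\cP_s$ be the corresponding polynomial.
The lemmata use only (R3), the bounds~\eqref{eq:bounds} and the symmetries of the coefficients, so they apply to every $\vec A_s$.
Fix $\varepsilon$ sufficiently small in terms of $L$.
Then choose $R_*$ so large that the lemmata apply, that $\kappa\le R_*^{-1/2}\le\varepsilon$, and that the last bound of Lemma~\ref{lem:hardy} gives $U_j\le\varepsilon/2$.

\emph{Existence of a flat null vector.}
Let $\mathcal S$ be the set of $s$ for which $\vec A_s$ has an $\varepsilon$-flat left null vector.
It contains $s=0$, with the vector $(\vec1,\vec0)$.
It is closed: flatness bounds $t_j$ and the ratio $\pi_l/\pi_j$ on each line of the connected graph, so the flat vectors with $\pi_1=1$ form a compact set.

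The set is also open.
If $s\in\mathcal S$ and $\vec A_s\vec x=0$, then $\cE=0$ by Lemma~\ref{lem:form}, so $\vec x$ is a phase shift and $\vec A_s$ has rank $2N-1$.
The phase shift is a null vector for all parameters.
Hence the rank is the same at nearby parameters, and the left null vector can be continued continuously.
Being $\varepsilon/2$-flat at $s$, it remains $\varepsilon$-flat nearby.
Therefore $\mathcal S=[0,1]$, and by~\eqref{eq:cofactor} the root $\mu=0$ of $\cP_s$ is simple for all $s$.

\emph{No imaginary roots.}
Suppose that $\mu=i\omega\ne0$ is a root of $\cP_s$ with mode $\vec x\ne0$.
Then
\begin{equation*}
 \cQ(\vec x)+\sum_j\pi_j\Big[(i\omega D_j-\omega^2M_j)|\xi_j|^2+i\omega\tau_j|\rho_j|^2+i\omega\tau_jt_j\bar\xi_j\rho_j\Big]=0 .
\end{equation*}
By Lemma~\ref{lem:form} the real part gives $c\,\cE\le C\omega^2\cN+C|\omega|\sqrt{\cE\cN}$, and hence $\cE\le C\omega^2\cN$.
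The imaginary part then gives
\begin{equation*}
 c\,|\omega|\cN\le C\varepsilon|\omega|\cN+C\varepsilon\sqrt{\cE\cN}\le C\varepsilon|\omega|\cN,
\end{equation*}
which is impossible for small $\varepsilon$.

\emph{Continuation.}
At $s=0$, a root $\mu\ne0$ with mode $\vec x$ satisfies
\begin{equation*}
 \mu^{-1}\cH(\nabla\xi,\rho)+\mu\sum_jM_j|\xi_j|^2+\sum_j\big(D_j|\xi_j|^2+\tau_j|\rho_j|^2\big)=0,
\end{equation*}
so that $\Re\mu<0$.
The polynomials $\cP_s(\mu)/\mu$ have fixed degree and leading coefficient, and their roots never meet the imaginary axis.
All of these roots therefore lie in the open left half-plane at $s=1$.
\end{proof}

\section{Explicit criteria in terms of size and dimension}\label{sec:V}

\subsection{Arbitrary networks}

\begin{cor}\label{cor:size}
An $L$-regular equilibrium of $N$ machines is linearly stable if its loss level is at most $(R_*N)^{-1/2}$.
\end{cor}

\begin{proof}
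In the spectral decomposition of $(\vec\Lambda+\kappa^2\vec I)^{-1}$, the constant eigenvector alone contributes $1/(N\kappa^2)$ to each $R_j$.
\end{proof}

This bound holds however small the algebraic connectivity is.

\subsection{Networks of at most two dimensions}

\begin{cor}\label{cor:dim}
Let $v$ be a growth function with $\sum_rr/v(r)=\infty$.
There is $\kappa_0(L,v)>0$ such that every $L$-regular equilibrium that satisfies~\eqref{eq:growth} and has loss level at most $\kappa_0$ is linearly stable, whatever the number of machines.
\end{cor}

\begin{proof}
Since $r/v(r)$ is non-increasing, $\Sigma_n=\sum_{k=0}^n4^k/v(2^k)$ tends to infinity.
Let $\phi$ be the continuous function with $\phi(0)=1$ that has slope $-2^k/(\Sigma_nv(2^k))$ on $[2^k-1,2^{k+1}-1)$ for $0\le k\le n$, and vanishes afterwards.
It is convex and non-increasing.

Fix a node $i$ and put $\varphi_j=\phi(\mathrm d(i,j))$.
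On a line whose end $j$ is nearer to $i$ one has $|\nabla\varphi|\le|\phi'(\mathrm d(i,j))|\,\mathrm d(j,l)$, with the right derivative of $\phi$.
By~\eqref{eq:growth} and~\eqref{eq:cap},
\begin{equation*}
 \frac1{R_i}\le C\sum_{k=0}^nv(2^{k+1})\frac{4^k}{\Sigma_n^2\,v(2^k)^2}+L\kappa^2v(2^{n+1})\le\frac{C\,C_v}{\Sigma_n}+L\kappa^2v(2^{n+1}),
\end{equation*}
with $C$ depending on $L$ only.
Choose first $n$ and then $\kappa_0$ so that the right-hand side is at most $1/R_*$.
\end{proof}

Corollary~\ref{cor:dim} cannot be obtained from the hermitian part of $\vec A$, on which the leading-order criteria of Ref.~\cite{Boettcher2022} rest.
Consider a uniformly loaded chain with $w=1$ and $a'_{j,j+1}=-\varkappa<0$, which is regular uniformly in $N$ if the $X_j$ are suitably small.
For $\vec x=(\xi,0)$ one has
$\vec x^\top\vec A\vec x=\|\nabla\xi\|^2-\varkappa(\xi_1^2-\xi_N^2)$.
Take $\xi_j=e^{-\varkappa(j-1)/2}$ and subtract its mean.
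As $N\to\infty$ the form tends to $\tanh(\varkappa/4)-\varkappa<0$.
On long chains with weak losses, the hermitian part is thus indefinite even orthogonally to the phase shift, although the equilibrium is stable.

\section{Tightness of the criteria}\label{sec:VI}

\begin{thm}\label{thm:sharp}
Let $v$ be a growth function with $\sum_rr/v(r)<\infty$, and let $\theta\in(0,\pi/2)$.
There are constants $L$ and $C$ such that, for every sufficiently small $\kappa>0$, some grid of at most $C\kappa^{-2}$ machines with loss level at most $\kappa$ has an $L$-regular equilibrium with a positive real eigenvalue.
The grid satisfies~\eqref{eq:growth} for the graph distance, and its line and shunt conductances are non-negative.
All line angles are at most $\theta$ in modulus and add up to zero around every cycle.
\end{thm}

The grid has three parts.
A lossless \emph{ladder} uses its voltage dynamics to make the angle at one terminal overshoot the angle at another.
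A weakly lossy \emph{spindle} feeds this angle back, almost without reaction.
A long \emph{tail} provides the phase reference.

Throughout, $E_j^\circ=M_j=D_j=T_j=1$.
The lines are specified by their angles and their weights $w$.
Put $B_{jj}=-\sum_lw_{jl}$ and $h_j=1/X_j$, so that $k_j=h_j+\sum_lw_{jl}$.
The inputs $P_j^m$ and $E_j^f$ are defined by requiring that the prescribed state be an equilibrium of~\eqref{eq:model} with $\Omega=0$.
In this section constants depend on $\theta$ and $v$ only, and $\vec e_j$ denotes the unit vector of the variable $\xi_j$.

\subsection{The ladder}

The ladder has nodes $(i,+)$ and $(i,-)$ at angle $i\theta$, for $0\le i\le p+1$.
The rungs between $(i,+)$ and $(i,-)$ have weight $1$.
Consecutive nodes are joined with weight $W$ on the upper rail $(+)$ and with weight $\epsilon$ on the lower rail $(-)$.
The nodes $(1,-),\dots,(p,-)$ have $h=\tan\theta$.
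All others are called stiff and have a large value $h=h_*$, to be fixed later.
The terminals are $\tn=(0,-)$, $\ta=(p+1,+)$ and $\tz=(p+1,-)$.
Let $\vec K$ be the symmetric matrix of the form $\cH(\nabla\xi,\rho)$ of the ladder, restricted to $\rho=0$ on the stiff nodes.

\begin{lemma}\label{lem:ladder}
One can choose $p$, $\epsilon$ and $W$ such that $\vec K$ is positive definite modulo the phase shift and, with the pseudoinverse $\vec K^+$,
\begin{equation*}
 \zeta:=(\vec e_\tz-\vec e_\ta)^\top\vec K^+(\vec e_\tn-\vec e_\ta)<0 .
\end{equation*}
\end{lemma}

\begin{proof}
Fix $\xi_\ta=0$, so that $\zeta$ is the $(\tz,\tn)$ entry of the inverse of the remaining matrix.
The block of the lower rail is block tridiagonal.
In the variables $(\xi,\rho)$ its diagonal blocks are $\vec S+O(\epsilon)$ and its subdiagonal blocks are $-\epsilon\vec V$, where
\begin{equation*}
 \vec S=\begin{pmatrix}1&0\\0&1+\tan\theta\end{pmatrix},\qquad
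 \vec V=\begin{pmatrix}1&-\tan\theta\\\tan\theta&1\end{pmatrix},
\end{equation*}
with the voltage variable deleted at the two ends.
For small $\epsilon$ this block is positive definite.
By the Neumann series, the $(\tz,\tn)$ entry of its inverse is
\begin{equation*}
 \epsilon^{p+1}\big[(\vec V\vec S^{-1})^{p+1}\big]_{11}+O(\epsilon^{p+2}).
\end{equation*}
The discriminant of $\vec V\vec S^{-1}$ is $-(3\tan^2\theta+4\tan^3\theta)/(1+\tan\theta)^2<0$.
Hence $[(\vec V\vec S^{-1})^n]_{11}$ is a positive multiple of $\cos(n\vartheta+\vartheta_0)$ for some $\vartheta\in(0,\pi)$ and some $\vartheta_0$.
It equals $1$ for $n=0,1$ and must be negative for some $n=p+1\ge2$.
Fix this $p$, and then a small $\epsilon$.

The weight $W$ multiplies a positive definite matrix on the remaining angles of the upper rail.
For large $W$ the whole matrix is therefore positive definite, and the lower-rail block of its inverse converges to the inverse considered above.
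\end{proof}

\subsection{The spindle}

Let $m$ be even.
For $0\le i\le m/2$ and $2^k\le i+1<2^{k+1}$, let $n_i$ be the largest power of two not exceeding $\min\{v(2^k)/2^k,\,m\}$.
Then $n_0=1$, and $n_{i+1}/n_i$ is an integer not exceeding $C_v$.
Take the rooted tree of depth $m/2$ in which each node at depth $i$ has $n_{i+1}/n_i$ children, and glue two copies along corresponding leaves.
The result has levels $0,\dots,m$ of sizes $n_i=n_{m-i}$.
Its roots at levels $0$ and $m$ are identified with $\ta$ and $\tz$.
The convergence of $\sum_rr/v(r)$ enters through the second of the bounds
\begin{equation}\label{eq:spindle}
 \sum_in_i\le m(m+1),\qquad\sum_i\frac1{n_i}\le C\Big(1+\sum_k\frac{4^k}{v(2^k)}\Big)\le C .
\end{equation}

A ball of radius $r\ge1$ in the spindle has at most $Cv(r)$ nodes.
Indeed, let its centre have depth $i$.
If $i+1\le4r$, the ball meets at most $10r$ levels, each of size at most $v(5r)/(5r)$.
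Otherwise its range of depths contains at most one branching, and it has at most $C_v(2r+1)$ nodes.

All lines of the spindle have weight $K\ge1$ and susceptance $B=K/\cos\theta$.
The interior nodes have $h=h_1K$.
Even levels have angle $(p+1)\theta$ and odd levels have angle $p\theta$.
Layer $i$ consists of the $N_i=\max(n_{i-1},n_i)$ lines between levels $i-1$ and $i$.

Even layers are lossless.
A line of an odd layer, from $j$ at level $i-1$ to $l$ at level $i$, has $G_{jl}=-g$ with $g=\kappa'B$.
Its coefficients are
\begin{equation*}
 a_{jl}=a_+,\quad a_{lj}=a_-,\quad a_\pm=K\pm g\sin\theta,\qquad
 b_{jl}=g\cos\theta-B\sin\theta,\quad b_{lj}=g\cos\theta+B\sin\theta .
\end{equation*}
Let it contribute $Bg/a_-$ to $G_{jj}$ and $Bg/a_+$ to $G_{ll}$.
For small $\kappa'$ both numbers exceed $g$, so this amounts to small resistive loads at its two ends.
One checks that $a_-b_{jl}+a_+b_{lj}=2Bg$.
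Consequently the contribution of the line to $(\vec A\vec x)^\xi_l$ is \emph{exactly} $-a_-/a_+$ times its contribution to $(\vec A\vec x)_j^\xi$.
Put
\begin{equation*}
 \Pi=\Big(\frac{a_+}{a_-}\Big)^{m/2}=\Big(\frac{1+\kappa'\tan\theta}{1-\kappa'\tan\theta}\Big)^{m/2}.
\end{equation*}

Perturbations that are constant on each level form an invariant subspace of~\eqref{eq:lin}.
Restrict to it and add the equations within each level, so that level $i$ acts as one machine with damping $n_i$.
The next lemma concerns the part of this reduced matrix that is due to the spindle.

\begin{lemma}\label{lem:spindle}
Let $h_1$ be sufficiently large and $\kappa'$ sufficiently small.
Then the following hold, uniformly in $m$ and $K$.
\begin{itemize}\itemsep0em
\item[(a)] The block of the interior levels has positive determinant.
\item[(b)] Its Schur complement on $(\xi_\ta,\xi_\tz,\rho_\ta,\rho_\tz)$ has entries $O(K)$, and its angle block is $y\,(\vec e_\ta-\vec e_\tz/\Pi)(\vec e_\ta-\vec e_\tz)^\top$ with $y\ge cK$.
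\item[(c)] If the terminal variables vanish and the interior equations are solved with a unit source in one angle equation, then the four terminal rows take values $O(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the static interior equations with a source $s\in\{0,1\}$ in one angle equation.
Let $J_i$ be the contribution of layer $i$ to the angle equation of level $i-1$, and let $J=J_1$.
By the exact proportionality above, the interior angle equations are equivalent to
\begin{equation*}
 J_i=\lambda_iJ+s\lambda_i',
\end{equation*}
with fixed numbers $\lambda_i\in(0,1]$ and $\lambda_i'\in[0,1]$, where $\lambda_1=1$.
For $s=0$ the contribution to the angle equation of $\tz$ is $-J/\Pi$.

By~\eqref{eq:lin}, the angle differences $d_i=\xi_{i-1}-\xi_i$ and the interior voltages obey linear relations of the form
\begin{equation*}
\begin{aligned}
 d_i&=(1+O(\kappa'))\frac{J_i}{KN_i}+O(|\rho_{i-1}|+|\rho_i|),\\
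 h_1\rho_i&=O(|\rho_{i-1}|+|\rho_i|+|\rho_{i+1}|+|d_i|+|d_{i+1}|).
\end{aligned}
\end{equation*}
Substitute the first into the second.
For large $h_1$ the resulting tridiagonal system is diagonally dominant.
It determines the interior voltages as linear functions of $(J,s,\rho_0,\rho_m)$, with
\begin{equation*}
 \sum_{0<i<m}|\rho_i|\le\frac C{h_1}\Big(\sum_i\frac{|J_i|}{KN_i}+|\rho_0|+|\rho_m|\Big).
\end{equation*}
Summing the $d_i$ and using~\eqref{eq:spindle}, one obtains
\begin{equation*}
 \xi_0-\xi_m=\frac Jy+O\Big(|\rho_0|+|\rho_m|+\frac sK\Big),\qquad
 \frac1y=\Big(1+O(\kappa')+O(1/h_1)\Big)\sum_i\frac{\lambda_i}{KN_i}.
\end{equation*}
The last sum lies between $1/(KN_1)$ and $C/K$, so $cK\le y\le CK$.
Thus $J$, and with it the whole interior solution, is determined by the terminal variables and $s$.
The stated estimates now give (b) and (c).

The same argument shows that the interior block is non-singular for all loss ratios between $0$ and $\kappa'$.
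Without losses it is positive definite by~\eqref{eq:line}, which proves (a).
\end{proof}

\subsection{Closing the loop}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Attach to $\tn$ a lossless path of $m'$ machines at angle zero, with $w=h=1$.
This tail has a positive definite block.
Eliminating it leaves the angle equation of $\tn$ as in the ladder alone, and adds a number in $[0,1]$ to the diagonal entry of $\rho_\tn$.

\emph{A negative minor.}
Eliminate also the interior of the spindle, and delete the row and column of $\xi_\tn$.
Call the resulting matrix $\vec Z$.
If the stiff voltages are deleted from it as well, there remains $\vec K_\tn+y(\vec e_\ta-\vec e_\tz/\Pi)(\vec e_\ta-\vec e_\tz)^\top$, where $\vec K_\tn$ is $\vec K$ without $\xi_\tn$.
The number $\zeta$ does not depend on the choice of the reference node, so $\zeta=(\vec e_\ta-\vec e_\tz)^\top\vec K_\tn^{-1}\vec e_\ta$.
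The determinant of the remaining matrix is therefore
\begin{equation}\label{eq:det}
 \det\vec K_\tn\cdot\big[1+y\,\big(\zeta+O(1/\Pi)\big)\big].
\end{equation}
Fix $\Pi_0>1$ such that the inner bracket is at most $\zeta/2<0$ for $\Pi\ge\Pi_0$.
Let $m$ be the smallest even number with $\Pi\ge\Pi_0$, so that $m\le C/\kappa'$.
Fix $K$ so large that the outer bracket is at most $-1$.

Apart from the terms $h_*$ on the diagonal, the entries of $\vec Z$ are now bounded independently of $\kappa'$ and $m'$.
Thus $\det\vec Z$ is a polynomial in $h_*$ with bounded coefficients and leading coefficient~\eqref{eq:det}.
For a fixed large $h_*$ one has $\det\vec Z\le-c$.
The eliminated blocks have positive determinants, so the minor $\alpha$ of the level-reduced matrix with respect to $\xi_\tn$ is negative.

\emph{A positive eigenvalue.}
Normalise the left null vector of the level-reduced matrix by $\pi_\tn=1$.
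On the tail, which has no flow and no losses, the null equations give $\pi_j=1$.
On the ladder the vector is a left null vector of the Schur complement, and it is bounded by Cramer's rule for $\vec Z$.
Pairing it with the solutions in Lemma~\ref{lem:spindle}(c), extended by zero, gives $|\pi_i|\le C$ on every interior level.
By~\eqref{eq:spindle}, the sum in~\eqref{eq:cofactor} for the reduced system is at least $m'-Cm^2$.

Choose $m'=O(m^2)$ such that this is positive.
The reduced characteristic polynomial then has $\cP(0)=0$ and $\cP'(0)<0$, and it tends to $+\infty$ as $\mu\to+\infty$.
It has a positive root, which is an eigenvalue of the full grid.

\emph{Regularity.}
Conditions (R1) and (R2) hold with a constant independent of $\kappa'$.
For (R3), apply~\eqref{eq:line} on the lines of the spindle.
For large $h_1$ the resulting voltage terms are absorbed by half of $h_1K$ at the interior nodes, and for large $h_*$ by $h_*/2$ at $\ta$ and $\tz$.
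The ladder with the remaining $h_*/2$ is a fixed finite system.
It is positive definite modulo the phase shift for large $h_*$, because $\vec K$ is.
The tail satisfies (R3) trivially.

The ladder and the tail add $O(r)$ nodes to any ball, and a ball meets the spindle within at most three balls of the spindle itself.
Hence~\eqref{eq:growth} holds.
The loss level is at most $C\kappa'$ and the number of machines is $O(m^2)$.
Taking $\kappa'=\kappa/C$ completes the proof.
\end{proof}

Both the losses and the voltage dynamics are needed for this instability.
Without the loss terms the linearised system is stable by (R3).
With frozen voltages the coupling is a Laplacian with positive weights $a_{jl}$, for which positive real eigenvalues are impossible~\cite{Skar1980,Gholami2020}.

The results can now be combined.
Let $\kappa_c(N)$ be the infimum of all $\kappa$ for which some grid of at most $N$ machines, satisfying~\eqref{eq:growth} and with loss level at most $\kappa$, has an $L$-regular equilibrium that is not linearly stable.

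\begin{cor}\label{cor:dichotomy}
Let $v$ be a growth function.
\begin{itemize}\itemsep0em
\item[I.] If $\sum_rr/v(r)=\infty$, then $\inf_N\kappa_c(N)>0$ for every $L$.
\item[II.] If $\sum_rr/v(r)<\infty$, then for every sufficiently large $L$ there are $c,C>0$ such that $cN^{-1/2}\le\kappa_c(N)\le CN^{-1/2}$ for all large $N$.
\end{itemize}
\end{cor}

\begin{proof}
Part I is Corollary~\ref{cor:dim}.
Part II follows from Corollary~\ref{cor:size} and Theorem~\ref{thm:sharp}, since the class of grids increases with $L$.
\end{proof}

\section{Conclusion}\label{sec:VII}

The first main result transfers the lossless stability criterion of the third-order model to finite losses.
For regular equilibria it suffices that every diagonal entry of $(\vec\Lambda+\kappa^2\vec I)^{-1}$ exceed a constant that depends only on the local bounds and the margin.
The proof also shows that the angle part of the left null vector is then positive, so that the static Jacobian with a single slack node is non-singular for every choice of that node.

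The second main result shows that the resulting scaling laws cannot be improved.
Regular equilibria on networks of at most two-dimensional growth tolerate a fixed loss level at any size.
In every higher dimension the worst-case tolerance drops to the order $N^{-1/2}$, which is also the worst case over all topologies.

These statements concern scaling and worst cases.
The threshold $R_*$ has not been evaluated, and for planar grids the proof of Corollary~\ref{cor:dim} yields a tolerance that is exponentially small in $R_*$.
The unstable grids are engineered, and no claim is made that typical networks of higher dimension behave like them.
Useful numerical constants, equilibria with a vanishing margin, and models with line dynamics remain to be studied.

\end{document}
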